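# Efficient semiparametric regression for longitudinal data with outcome-dependent follow-up and nonparametric covariance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When earlier responses influence visit times, treatment or dropout, a misspecified within-subject covariance causes bias as well as inefficiency. We study a partially linear model with Gaussian errors, a positive nugget effect, a bounded number of visits and a nonparametric covariance function. Follow-up may depend on the observed history through an unknown rule. The rule is neither modelled nor assumed smooth, but the design it produces must not nearly determine the responses. We construct an estimator that attains the semiparametric information bound when the time effect and the covariance lie in a given Hölder ball of exponent $\alpha>1/\sqrt2$. Its confidence intervals are asymptotically valid uniformly over such rules. The exponent is sharp: for $\alpha<1/\sqrt2$ no estimator is uniformly root-$n$ consistent, even in a randomized trial with two visits and dropout probabilities bounded away from zero and one.

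*Some key words*: Covariance estimation; Dropout; Martingale estimating equation; Minimax lower bound; Outcome-dependent visit; Partially linear model.

## 1. INTRODUCTION

Efficient estimation in partially linear models for longitudinal data is well understood when the design does not respond to the outcomes. Wang et al. (2005) attained the information bound using the true within-subject covariance. Li (2011) attained the same bound with a kernel estimator of a twice differentiable covariance surface, so that not knowing the covariance costs nothing to first order. Cheng et al. (2016) extended this to semivarying coefficient models and some diverging cluster sizes, and Young & Shah (2024) chose weights by minimizing a sandwich variance. All these results require the errors to have mean zero given all the times and covariates of a subject.

That requirement fails when a poor result brings the next visit forward, changes the treatment or leads to dropout. Two remedies are in use. Inverse weighting (Robins et al., 1995; Lin et al., 2004) needs a model for follow-up, and needs every subject to have a chance of being observed. Likelihood methods can ignore a follow-up process that depends only on observed data (Rubin, 1976; Farewell et al., 2017). However, the mean and covariance parameters are then no longer orthogonal (Kenward & Molenberghs, 1998), and a wrong covariance gives biased estimates (Lipsitz et al., 2002). The likelihood theory known to us restricts the covariance to a parametric family or, as in Aue et al. (2026), to that of a Gauss–Markov process.

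This paper asks whether efficiency is possible with a model for neither the follow-up nor the covariance. We assume Gaussian errors with a nugget effect, boundedly many visits, the usual identifiability condition, and a design that does not nearly determine the responses. In this setting the answer is yes if the unknown functions are Hölder continuous with exponent above $1/\sqrt2$. Below that exponent, even uniform root-$n$ consistency is impossible. The positive result covers the smooth covariances of Li (2011) and the nondifferentiable exponential covariance used in that paper's simulations. The information can be strictly smaller than with known covariance, so the conclusion that the covariance is free does not carry over.

The main difficulty is that the efficient score depends on the follow-up rule, which has no smoothness to exploit. For linear functionals of a regression, Hirshberg & Wager (2021) avoided such smoothness by using balancing weights. Here weights balanced over the whole sample would depend on later visits, and hence on the errors that they multiply. We therefore balance one subject at a time. Sequential debiasing appears in Deshpande et al. (2018). Our update combines ideas from defensive forecasting (Vovk et al., 2005), second-order multiplicative weights (Cesa-Bianchi et al., 2007) and online chaining (Gaillard & Gerchinovitz, 2015). The lower bound uses mixtures in the manner of Robins et al. (2009).

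## 2. THE MODEL AND DATA STRUCTURE

There are $n$ independent and identically distributed subjects. Subject $i$ is seen $m_i$ times, where $1\le m_i\le M$ and $M$ is fixed. At visit $j$ we record a time $T_{ij}\in[0,1]$, a covariate $X_{ij}\in\mathbb R^p$ and the response
$$
Y_{ij}=X_{ij}^{\rm T}\beta+\theta(T_{ij})+\epsilon_i(T_{ij})+\sigma_1(T_{ij})\xi_{ij}. \tag{1}
$$
Here $\epsilon_i$ is a centred Gaussian process with covariance $R_0$, and the $\xi_{ij}$ are standard normal, independent of each other and of $\epsilon_i$. Put $\sigma^2(t)=R_0(t,t)+\sigma_1^2(t)$. We omit $i$ for a generic subject.

Follow-up proceeds as follows. The pair $(T_1,X_1)$ is a function of a random element $U$, independent of the errors, which may contain the treatment arm and need not be observed. After visit $j$, the decision to stop, and otherwise the pair $(T_{j+1},X_{j+1})$, are measurable functions of $U$ and $(T_k,X_k,Y_k)_{k\le j}$. We call these functions, together with the law of $U$, the *rule*. We call $D=(m,T_1,X_1,\ldots,T_m,X_m)$ the *design*, and write $Y=(Y_1,\ldots,Y_m)^{\rm T}$.

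Fix $0<\alpha\le1$ and $L\ge2$. The parameter $\eta=(\beta,\theta,R_0,\sigma^2)$ lies in the convex set $\Theta=\Theta(\alpha,L)$ defined by three conditions:

- $R_0$ is positive semidefinite and $\sigma_1^2\ge1/L$;
- $\max_k|\beta_k|\le L$;
- each of $\theta$, $R_0$ and $\sigma^2$ is bounded by $L$ and is $\alpha$-Hölder with constant $L$, using the maximum distance on $[0,1]^2$.

A *direction* $h=(h_\beta,h_\theta,h_R,h_\sigma)$ consists of a vector and three bounded measurable functions, with $h_R$ a symmetric kernel. Its norm $\|h\|_\infty$ is the largest of the four supremum norms. Let $a(h)$ be the $m$-vector with entries $X_j^{\rm T}h_\beta+h_\theta(T_j)$. Let $\Sigma(h)$ be the matrix with off-diagonal entries $h_R(T_j,T_k)$ and diagonal entries $h_\sigma(T_j)$.

Let $\mu_j(\eta)$ and $v_j(\eta)$ be the conditional mean and variance of coordinate $j$ of $N\{a(\eta),\Sigma(\eta)\}$, given that the earlier coordinates equal $Y_1,\ldots,Y_{j-1}$. The rule uses only past responses and independent randomization. Hence, given the earlier visits and $(T_j,X_j)$, the response $Y_j$ is $N\{\mu_j(\eta),v_j(\eta)\}$. Up to a factor free of $\eta$, the likelihood is therefore the $N\{a(\eta),\Sigma(\eta)\}$ density at $Y$, although $Y$ given $D$ need not be normal.

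Write $z_j=(Y_j-\mu_j)/v_j^{1/2}$, and let a dot denote the derivative at $\eta$ in the direction $h$. Define
$$
e_j(\eta)=\Big(z_j,\ \frac{z_j^2-1}{\sqrt2}\Big)^{\rm T},\qquad
F_j(\eta,h)=\Big(\frac{\dot\mu_j}{v_j^{1/2}},\ \frac{\dot v_j}{\sqrt2\,v_j}\Big)^{\rm T}.
$$
The vector $F_j$ is predictable, that is, known before $Y_j$ is seen. At the true parameter, $e_j$ has conditional mean zero and identity covariance. The score in direction $h$ and its variance are
$$
S(h)=\sum_{j=1}^m F_j(\eta,h)^{\rm T}e_j(\eta),\qquad E\{S(h)^2\}=E\sum_{j=1}^m|F_j(\eta,h)|^2 . \tag{2}
$$

Our assumptions are listed in the Appendix. They require bounded covariates that are not collinear with functions of time, and they require the density of $Y$ given $D$ to have a fixed exponential envelope. The last condition allows logistic dropout, proportional intensity models for visits and threshold rules, with bounded coefficients. It excludes a visit time that is an invertible function of a response. The times may be discrete, continuous or singular, and $\theta$ and $R_0$ need not be identified everywhere.

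## 3. THE ESTIMATION PROCEDURE

### 3·1. Stage 1: the initial estimator

Put $\tau=\log n$, $k_0=\lceil\log_2(n^{1/4}\tau)\rceil$ and $K=\lceil\log_2(n^{1/2}\tau^3)\rceil$. Let $\mathcal N_k\subset\Theta$ be a smallest $2^{-k}$-net of $\Theta$ in $\|\cdot\|_\infty$. The initial estimator $\tilde\eta$ maximizes over $\mathcal N_{k_0}$ the likelihood of the first $n_0=\lceil n/\tau\rceil$ subjects. Later sums over $i$ run over the remaining subjects.

### 3·2. Stage 2: sequential balancing

We describe estimation of $\beta_1$; the other coordinates are treated in the same way. Let $\iota$ be the direction in which $\beta_1$ equals one and everything else is zero. Let $h^\circ$ be $h$ with its $\beta_1$ coordinate set to zero, and call $h$ a *nuisance direction* if $h=h^\circ$. For predictable weights $w_{ij}\in\mathbb R^2$, define
$$
b_i(h)=\sum_{j=1}^{m_i}w_{ij}^{\rm T}F_{ij}(\tilde\eta,h),\qquad B(h)=\sum_ib_i(h).
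$$
To first order, the drift of $\sum_{i,j} w_{ij}^{\rm T}e_{ij}(\tilde\eta)$ is $(\beta_1-\tilde\beta_1)B(\iota)+B\{(\eta-\tilde\eta)^\circ\}$. The weights must make the second term small without knowledge of $\eta$.

To do this we keep a list of nuisance directions. Let
$$
\begin{aligned}
\mathcal D_{k_0}&=\{(\eta'-\eta'')^\circ:\eta',\eta''\in\mathcal N_{k_0}\},\\
\mathcal D_k&=\{\pm(\eta'-\eta'')^\circ:\eta'\in\mathcal N_k,\ \eta''\in\mathcal N_{k-1},\ \|\eta'-\eta''\|_\infty\le3\cdot2^{-k}\}\quad(k_0<k\le K).
\end{aligned}
$$
Put $\lambda_k=4^kn^{-1/2}\tau^{-6}$. The list $\mathcal L$ contains the zero direction, with initial mass $1/2$. It also contains each $\lambda_kh$ with $h\in\mathcal D_k$, with initial mass $\{2(K-k_0+1)|\mathcal D_k|\}^{-1}$. Repeated entries are kept. Finally, put $\gamma=n/\tau$ and $\Gamma_{ij}=1+|(Y_{i1},\ldots,Y_{i,j-1})|$.

**Algorithm 1.** Divide the remaining subjects into $\lceil\tau^{1/2}\rceil$ blocks of nearly equal size. In each block, set the masses $q(h)$ to their initial values and process the subjects in turn.

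*Step* 1. Set $h_i=\gamma\sum_{h\in\mathcal L}q(h)h\big/\sum_{h\in\mathcal L}q(h)$.

*Step* 2. For $j\le m_i$, set $u_{ij}=F_{ij}(\tilde\eta,\iota-h_i)$ and
$$
w_{ij}=u_{ij}\min(1,\tau/|u_{ij}|)\,1(\Gamma_{ij}\le\tau). \tag{3}
$$

*Step* 3. Multiply each $q(h)$ by $1+b_i(h)$.

A direction in which imbalance has accumulated gains mass, and is then subtracted from the weights of later subjects. For large $n$ all the masses stay positive.

### 3·3. Stage 3: the refined estimator

With $G=B(\iota)$ and $Q=\sum_{i,j}|w_{ij}|^2$, the estimator and its standard error are
$$
\hat\beta_1=\tilde\beta_1+G^{-1}\sum_{i,j}w_{ij}^{\rm T}e_{ij}(\tilde\eta),\qquad \widehat{\rm se}=Q^{1/2}/G .
$$
They may be defined arbitrarily if $G\le0$.

## 4. ASYMPTOTIC THEORY

Let $\mathcal P(\alpha)$ be the set of laws satisfying Assumptions A1–A3. Define the information matrix $\mathcal I$ by
$$
b^{\rm T}\mathcal Ib=\inf\,[E\{S(h)^2\}:h_\beta=b].
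$$
It is the variance of $S_{\rm eff}$, the residual of the score for $\beta$ after projection on the closure of $\{S(h):h_\beta=0\}$. Define $\mathcal I_0$ in the same way, with the further restrictions $h_R=0$ and $h_\sigma=0$. This is the information when the covariance is known.

**Proposition 1.** *Under Assumptions* A1–A3, *$\mathcal I$ is positive definite uniformly over $\mathcal P(\alpha)$, and $\mathcal I\preceq\mathcal I_0$, where*
$$
b^{\rm T}\mathcal I_0b=\inf_\varphi E\big[\{Xb+\varphi(T)\}^{\rm T}\Sigma(\eta)^{-1}\{Xb+\varphi(T)\}\big].
$$
*If $D$ is independent of the errors, then $\mathcal I=\mathcal I_0$. If $\eta\in\Theta(\alpha,L')$ for some $L'<L$, then the limit law of any regular estimator of $\beta$ is a convolution of $N(0,\mathcal I^{-1})$ with another distribution, even when the rule is known.*

Here $X$ has rows $X_j^{\rm T}$ and $\varphi(T)$ has entries $\varphi(T_j)$. The matrix $\mathcal I_0$ is that of Wang et al. (2005) and Li (2011).

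The two matrices can differ. Take two visits at times 0 and 1, with $\theta=0$, $\sigma^2=1$ and $R_0(0,1)=\rho$. Let $X_1=0$ and $X_2=1(Y_1>0)$. Then
$$
\mathcal I_0=\frac1{4(1-\rho^2)},\qquad
\mathcal I=\min_{c_0,c_1}\frac{E(X_2+c_0+c_1Y_1)^2}{1-\rho^2}=\Big(1-\frac2\pi\Big)\mathcal I_0 .
$$
The ratio is the factor found by Goldberger (1972) for regression discontinuity designs.

The example also shows why the usual three stages fail. Working independence has asymptotic bias $2\rho(2/\pi)^{1/2}$. Its residuals have covariance $\rho(1-2/\pi)$ instead of $\rho$. Generalized least squares with this covariance still has bias $2\rho(2/\pi)^{3/2}$.

**Theorem 1.** *Suppose that $1/\sqrt2<\alpha\le1$ and that Assumptions* A1–A3 *hold.*

(a) *Uniformly over $\mathcal P(\alpha)$, $(\hat\beta_1-\beta_1)/\widehat{\rm se}$ converges in distribution to $N(0,1)$, and $n\,\widehat{\rm se}^2\le(\mathcal I^{-1})_{11}+o_p(1)$.*

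(b) *At every law in $\mathcal P(\alpha)$,*
$$
n^{1/2}(\hat\beta-\beta)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}S_{{\rm eff},i}+o_p(1).
$$
*Hence $\hat\beta$ is regular and $n^{1/2}(\hat\beta-\beta)\to N(0,\mathcal I^{-1})$ in distribution.*

Thus not knowing the rule costs nothing, while not knowing the covariance costs exactly $\mathcal I^{-1}-\mathcal I_0^{-1}$. The next result shows that the smoothness condition cannot be lowered.

**Theorem 2.** *Let $0<\alpha<1/\sqrt2$, $p=1$ and $M\ge2$, and let the constant $L_1$ in the assumptions exceed an absolute constant. There is $\nu>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P(\alpha)}P\big(|\check\beta-\beta|\ge n^{-1/2+\nu}\big)\ge1/4,
$$
*where the infimum is over all estimators. This remains true if the supremum is restricted to trials with the following features:*

- *$\theta=0$ and $\sigma^2=1$;*
- *two visits are scheduled at independent times, uniform on $[0,1/2]$ and $[1/2,1]$;*
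- *treatment is randomized and starts after the first visit;*
- *the conditional probability of missing the second visit lies in $[1/4,3/4]$.*

If dropout in these trials were completely at random, comparing the means of the two arms would be root-$n$ consistent for every $R_0$. The obstruction is therefore caused by outcome dependence.

The value $1/\sqrt2$ arises as follows. Up to logarithms, $\Theta$ has metric entropy at most of order $\varepsilon^{-\kappa}$, where
$$
\kappa=\frac1\alpha+\frac1{1+\alpha},
$$
and $\kappa<2$ exactly when $\alpha>1/\sqrt2$. Positive semidefiniteness matters here, since unconstrained bivariate Hölder functions have exponent $2/\alpha$.

## 5. IMPLEMENTATION ISSUES

### 5·1. A matrix recursion for Stage 2

The list in Algorithm 1 is too large to compute with. Under Sobolev smoothness it can be replaced by a recursion of online Newton type (Hazan et al., 2007).

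Let $\psi_1,\psi_2,\ldots$ be nuisance directions whose span is uniformly dense in the continuous nuisance directions. Suppose that $\|\psi_l\|_\infty\le L_2l^{-r/2}$ for some $r>1$. Let $\Theta'\subset\Theta$ be such that every $(\eta'-\eta'')^\circ$ with $\eta',\eta''\in\Theta'$ equals $\sum_lc_l\psi_l$ with $\sum_lc_l^2\le L_2^2$.

Scaled trigonometric functions, together with coordinate vectors for $\beta_2,\ldots,\beta_p$, serve when $\theta$, $R_0$ and $\sigma^2$ lie in Sobolev balls of order $r$. We may take $r=2$ for twice continuously differentiable functions, and any $1<r<3/2$ for the exponential covariance.

Put $\ell_n=\lceil n^{2/(r-1)}\rceil$, $d_n=(n^{1/2}\tau^4)^{1/r}$ and $\gamma=n/(\tau d_n)$, and let $\mathbf b_i=\{b_i(\psi_1),\ldots,b_i(\psi_{\ell_n})\}^{\rm T}$. Start each block with $\mathbf B=0$ and with $H$ equal to $n^{1/2}$ times the identity. Replace Steps 1 and 3 by
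$$
h_i=\gamma\sum_{l\le \ell_n}(H^{-1}\mathbf B)_l\,\psi_l,\qquad
\mathbf B\leftarrow\mathbf B+\mathbf b_i,\qquad H\leftarrow H+\mathbf b_i\mathbf b_i^{\rm T}. \tag{4}
$$

**Proposition 2.** *Under the conditions of Theorem* 1, *suppose that $\eta\in\Theta'$ and that Stage* 1 *uses a net of $\Theta'$. Then the conclusions of Theorem* 1 *hold for the recursion* (4), *with uniformity over the laws having $\eta\in\Theta'$.*

### 5·2. Limitations

Recursion (4) takes polynomial time, but Stage 1 remains a nonconvex maximization. In Proposition 2 it may be replaced by any estimator with values in $\Theta'$ that uses the first $n_0$ subjects and satisfies Lemma A4.

The procedure uses $\alpha$ and $L$, although any smaller exponent above $1/\sqrt2$ and any larger radius will do. The logarithmic tuning constants are chosen for the proofs, and we have not studied finite-sample behaviour. We do not treat non-Gaussian errors or other link functions. The case $\alpha=1/\sqrt2$, and the exact minimax rate below it, remain open.

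## APPENDIX

### Assumptions and notation

*Assumption* A1. The data follow (1) under a rule as in §2, with $\eta\in\Theta(\alpha,L)$ and $|X_j|\le L_1$.

*Assumption* A2. Given $D$, the vector $Y$ has a Lebesgue density bounded by $L_1\exp(-|y|/L_1)$.

*Assumption* A3. For all $b\in\mathbb R^p$ and bounded measurable $\varphi$, $E\sum_j\{X_j^{\rm T}b+\varphi(T_j)\}^2\ge|b|^2/L_1$.

To check Assumption A2, write the joint density of $(D,Y)$ as $g(D,y)$ times the normal density. The assumption holds for some $L_1$ if, for each $D$, $g(D,y)$ is at most $Ce^{C|y|}$ times the infimum of $g(D,\cdot)$ over some unit ball within distance $C$ of the origin. This covers the examples in §2.

Below, $c$ and $C$ are positive constants depending only on the fixed constants of the model, and $n$ is large. Let $|h|_D$ be the largest absolute entry of $a(h)$ and $\Sigma(h)$. Put $\|h\|_P^2=E|h|_D^2$ and $\Gamma=1+|Y|$. Then $|h|_D\le C\|h\|_\infty$. By Assumption A2, $E(\Gamma^4\mid D)\le C$ and $\Gamma$ has uniformly exponential tails given $D$. By Assumption A3, $|h_\beta|\le C\|h\|_P$.

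### Proof of Proposition 1

**Lemma A1.** *Let $\eta$ be the true parameter, $\eta'\in\Theta$ and $\Delta=\eta-\eta'$. Let $E_j$ denote expectation given everything observed before $Y_j$. Then*
$$
\begin{gathered}
|F_j(\eta',h)|\le C\Gamma_j|h|_D,\qquad |F_j(\eta',\iota)|\le C,\qquad
|F_j(\eta',h)-F_j(\eta,h)|\le C\Gamma_j|h|_D|\Delta|_D,\\
|E_je_j(\eta')-F_j(\eta',\Delta)|\le C\Gamma_j^2|\Delta|_D^2,\qquad
E_j|e_j(\eta')-e_j(\eta)|^2\le C\Gamma_j^4|\Delta|_D^2 .
\end{gathered}
$$

*Proof.* Write $\mu_j=\phi_{j0}+\sum_{k<j}\phi_{jk}Y_k$. The map $(a,\Sigma)\mapsto(\phi,v)$ is the modified Cholesky parametrization, a smooth bijection with smooth inverse. The pair $(a,\Sigma)$ is linear in the parameter. It stays in a compact convex set on which the eigenvalues of $\Sigma$ lie in $[1/L,ML]$. Bounded derivatives on this set give the first line; for $\iota$, note that only the intercepts $\phi_{j0}$ depend on $\beta$.

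With primes marking values at $\eta'$,
$$
E_jz_j'=(\mu_j-\mu_j')/v_j'^{1/2},\qquad E_j(z_j'^2-1)=\{v_j-v_j'+(\mu_j-\mu_j')^2\}/v_j' .
$$
Taylor expansion gives the fourth bound. The fifth follows from $z_j'=(v_j^{1/2}z_j+\mu_j-\mu_j')/v_j'^{1/2}$ and $|\Delta|_D\le C$. □

**Lemma A2.** *For every $\eta'\in\Theta$ and every direction $h$,*
$$
P\{\max_j|F_j(\eta',h)|\ge c|h|_D\mid D\}\ge1/2 .
$$
*If $\Lambda$ is the log likelihood ratio of $\eta'$ to $\eta$ for one subject, then $Ee^{\Lambda/2}\le1-c\|\eta'-\eta\|_P^2$.*

*Proof.* We first show that any polynomial $f$ of degree at most two on $\mathbb R^m$, with coefficient norm one, satisfies
$$
P\{|f(Y)|\ge c\mid D\}\ge1/2. \tag{A1}
$$
Otherwise there are $f_k\to f\ne0$ and $c_k\to0$ such that the envelope in Assumption A2 has integral at least $1/2$ over $\{|f_k|\le c_k\}$. The zero set of $f$ is null, so this contradicts dominated convergence.

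The derivative of the Cholesky map has a bounded inverse. Hence either some $|\dot v_j|$, or the coefficient norm of some affine function $\dot\mu_j$, is at least $c|h|_D$. Now (A1) gives the first claim.

The map $(a,\Sigma)\mapsto(\Sigma^{-1}a,\Sigma^{-1})$ has a Lipschitz inverse on our compact set. So $\Lambda$ is a quadratic polynomial in $Y$ with coefficient norm at least $c|\eta'-\eta|_D$. The second claim follows from (A1) and
$$
2(1-Ee^{\Lambda/2})=E(e^{\Lambda/2}-1)^2\ge cE\min(1,\Lambda^2).\qquad\square
$$

*Proof of Proposition* 1. By (2) and Lemmas A1 and A2, $E\{S(h)^2\}$ lies between $c\|h\|_P^2$ and $C\|h\|_P^2$. The eigenvalues of $\mathcal I$ therefore lie in $[c,C]$.

If $h_R=0$ and $h_\sigma=0$, the Cholesky decomposition gives $\sum_j|F_j(\eta,h)|^2=a(h)^{\rm T}\Sigma(\eta)^{-1}a(h)$. This is the formula for $\mathcal I_0$, and $\mathcal I\preceq\mathcal I_0$ holds by definition. If $D$ is independent of the errors, the mean scores are odd and the covariance scores are even in the centred normal vector $Y-a(\eta)$. They are then orthogonal, so $\mathcal I=\mathcal I_0$.

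Let $\mathcal C$ be the convex cone of Lipschitz directions with $h_R$ positive semidefinite. Its span contains all symmetrized products of Lipschitz functions. By the Stone–Weierstrass theorem and the density of continuous functions in $L^2$, this span is $\|\cdot\|_P$-dense in the directions.

For $h\in\mathcal C$ and small $t\ge0$, we have $\eta+th\in\Theta$. Along this path, the second derivative of the square root of the likelihood ratio is at most $C_h\Gamma^4$ times that square root. The variable $\Gamma$ has bounded moments under every parameter in $\Theta$, because each $Y_j$ is conditionally normal with mean $O(\Gamma_j)$ and bounded variance. The path is therefore differentiable in quadratic mean with score $S(h)$. Moreover, $E\{\mathcal I^{-1}S_{\rm eff}S(h)\}=h_\beta$.

The convolution theorem holds when the tangent set is a convex cone, with the efficient influence function taken in its closed linear span (van der Vaart, 1998, Theorem 25.20). This gives the last claim. □

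### Proof of Theorem 1

**Lemma A3.** *For every $\kappa'>\kappa$, $\log|\mathcal N_k|\le C2^{k\kappa'}$.*

*Proof.* We cover $\Theta$ to accuracy $C\varepsilon$; the centres can then be moved into $\Theta$ by doubling the radius. The cost of a cover is the logarithm of its size. Rounding on a grid covers $\beta$, $\theta$ and $\sigma^2$ at cost $C\varepsilon^{-1/\alpha}\log(1/\varepsilon)$.

Write $R_0(t,t')=\langle\Phi(t),\Phi(t')\rangle$ in a Hilbert space. Then $\|\Phi(t)\|^2\le L$ and $\|\Phi(t)-\Phi(t')\|^2\le2L|t-t'|^\alpha$. Let $t_k$ be the left endpoint of the dyadic interval of length $2^{-k}$ containing $t$. Put $\Phi_0(t)=\Phi(0)$ and $\Phi_k(t)=\Phi(t_k)-\Phi(t_{k-1})$, so that $\|\Phi_k(t)\|\le C2^{-k\alpha/2}$. With $J=\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil$, the kernel $R_0$ is uniformly within $L\varepsilon$ of
$$
R_0(t_J,t'_J)=\sum_{k,l=0}^J\langle\Phi_k(t),\Phi_l(t')\rangle .
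$$
Term $(k,l)$ is a $2^k\times2^l$ matrix. We cover it to accuracy $\varepsilon/(J+1)^2$ in one of two ways.

First, rounding its entries costs $CJ2^{k+l}$.

Second, we use the lemma of Johnson & Lindenstrauss (1984), as is done for sign matrices by Linial et al. (2007). Given $\ell$ vectors in a unit ball and $\varepsilon'<1$, it provides vectors of norm at most two, in dimension $C\varepsilon'^{-2}\log(2\ell)$, whose inner products are within $\varepsilon'$ of the original ones. Apply it to the at most $2^{J+1}$ rescaled values of $\Phi_k$ and $\Phi_l$, with $\varepsilon'=c\varepsilon2^{(k+l)\alpha/2}/(J+1)^2$. If $\varepsilon'\ge1$, the zero matrix suffices instead. Rounding the new vectors costs $CJ^62^J\varepsilon^{-2}2^{-(k+l)\alpha}$.

The smaller of the two costs is at most $CJ^6(2^J\varepsilon^{-2})^{1/(1+\alpha)}\le CJ^6\varepsilon^{-\kappa}$. Summing over $(k,l)$ completes the proof. □

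From now on fix $\kappa'\in(\kappa,2)$ and put $\Delta=\eta-\tilde\eta$. We argue along an arbitrary sequence of laws in $\mathcal P(\alpha)$, which gives uniformity.

**Lemma A4.** $\|\Delta\|_P+\|\Delta^\circ\|_P=O_p(n^{-1/4}\tau^{-1})$.

*Proof.* Let $\Lambda_n(\eta')$ be the log likelihood ratio of $\eta'$ to $\eta$ for the first $n_0$ subjects. Choose $\eta^*\in\mathcal N_{k_0}$ within $2^{-k_0}$ of $\eta$. Summing the Kullback–Leibler divergences of the conditional normal laws gives $-E\Lambda_n(\eta^*)\le Cn_04^{-k_0}$. The positive part of $\Lambda_n(\eta^*)$ has mean at most one. Hence
$$
\Lambda_n(\tilde\eta)\ge\Lambda_n(\eta^*)\ge-O_p(n_04^{-k_0}).
$$
By Lemma A2,
$$
E\sum_{\eta'\in\mathcal N_{k_0}}\exp\{\Lambda_n(\eta')/2+cn_0\|\eta'-\eta\|_P^2\}\le|\mathcal N_{k_0}| .
$$
Markov's inequality and Lemma A3 now give $n_0\|\Delta\|_P^2=O_p(n_04^{-k_0}+2^{k_0\kappa'})$. Since $\kappa'<2$, the first term dominates. Finally, $\|\Delta^\circ\|_P\le\|\Delta\|_P+C|\Delta_\beta|\le C\|\Delta\|_P$. □

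We henceforth condition on the first $n_0$ subjects. We assume that the left side in Lemma A4 is at most a fixed multiple of $n^{-1/4}\tau^{-1}$, an event whose probability can be made arbitrarily close to one. Put
$$
\mathcal I_*=1/(\mathcal I^{-1})_{11}=\inf_{h=h^\circ}E\sum_j|F_j(\eta,\iota-h)|^2 .
$$
The next lemma shows that the truncation in (3) loses no information, however large $h_i$ is.

**Lemma A5.** *Uniformly over $g=\iota-h$, with $h$ a nuisance direction,*
$$
\mathcal J(g)=E\sum_j\min\{|F_j(\tilde\eta,g)|,\tau\}^2\,1(\Gamma_j\le\tau)\ge\mathcal I_*-o(1).
$$

*Proof.* We may suppose that $\mathcal J(g)\le\mathcal I_*\le C$. Lemma A2 and $P(\Gamma>\tau\mid D)\le1/4$ give
$$
E\min(|g|_D,\tau)^2\le C. \tag{A2}
$$

We first bound $\ell=L_1|g_\beta|$. Truncating $g_\theta$ to $[-\ell,\ell]$ does not increase any entry of $a(g)$ in absolute value, and leaves each at most $2\ell$. Assumption A3 therefore gives $E\min(|g|_D,2\ell)^2\ge c\ell^2$. Since $\min(y,\tau)\ge\min(y,2\ell)\min\{1,\tau/(2\ell)\}$, inequality (A2) gives $\min(\ell,\tau/2)\le C$. Hence $\ell\le C$.

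By (A2), the sum of $\lambda^2P(|g|_D>\lambda)$ over the powers of two $\lambda\in[\tau^{1/4},\tau^{1/2}]$ is at most $C$. One of these values therefore satisfies $\lambda^2P(|g|_D>\lambda)\le C/\log\tau$. Let $g'$ be $g$ with its three functions truncated to $[-2\lambda,2\lambda]$. Then $|g'|_D\le3\lambda$.

On the event $\{|g|_D\le\lambda,\ \Gamma\le\tau^{1/3}\}$ we have $F_j(\tilde\eta,g')=F_j(\tilde\eta,g)$, and this vector has norm at most $C\tau^{5/6}\le\tau$. Using Lemma A1 off this event,
$$
E\sum_j|F_j(\tilde\eta,g')|^2\le\mathcal J(g)+C\lambda^2P(|g|_D>\lambda)+C\tau E\{\Gamma^21(\Gamma>\tau^{1/3})\}=\mathcal J(g)+o(1).
$$
Replacing $\tilde\eta$ by $\eta$ changes the square root of the left side by at most $C\lambda\|\Delta\|_P=o(1)$. After this replacement, the left side is at least $\mathcal I_*$. □

**Lemma A6.** *Let $Q'$ and $G'$ be the contributions of one block to $Q$ and $G$. Then*

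(i) $Q'\le G'+Cn/\tau$;

(ii) $B(\Delta^\circ)=o_p(n^{1/2})$;

(iii) *$B(h)=o(n)$ for each fixed $h$ in a linear space that is $\|\cdot\|_P$-dense in the nuisance directions.*

*Proof.* Put $x_{ij}=F_{ij}(\tilde\eta,\iota)$. Since $w_{ij}^{\rm T}u_{ij}\ge|w_{ij}|^2$ and $|x_{ij}|\le C$,
$$
b_i(h_i)=\sum_jw_{ij}^{\rm T}(x_{ij}-u_{ij})\le\sum_j(w_{ij}^{\rm T}x_{ij}-|w_{ij}|^2)\le C. \tag{A3}
$$
By (3) and Lemma A1,
$$
|b_i(h)|\le C\tau^2|h|_{D_i}. \tag{A4}
$$
Every $h\in\mathcal L$ has $\|h\|_\infty\le C\tau^{-3}$, so $|b_i(h)|\le1/2$ on the list.

Subject $i$ multiplies the total mass by $1+b_i(h_i)/\gamma$. By (A3), the total mass $W$ at the end of a block satisfies $\gamma\log W\le G'-Q'$. The zero direction keeps mass $1/2$, so $W\ge1/2$. This proves (i).

By the Cauchy–Schwarz inequality, $|G'|\le C(n\tau^{-1/2}Q')^{1/2}$. Thus (i) implies
$$
Q'\le Cn\tau^{-1/2},\qquad Q\le Cn,\qquad Q\le G+o(n). \tag{A5}
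$$

Put $V(h)=\sum_ib_i(h)^2$. For $h\in\mathcal D_k$, the total $W$ exceeds the final mass of each of $\pm\lambda_kh$. Use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and sum over blocks. By (A3), the values of $\log W$ sum to at most $Cn/\gamma=C\tau$. With Lemma A3 this gives
$$
|B(h)|\le\lambda_kV(h)+C\tau2^{k\kappa'}/\lambda_k\qquad(h\in\mathcal D_k). \tag{A6}
$$

Choose $\eta_k\in\mathcal N_k$ within $2^{-k}$ of $\eta$. Put $g_{k_0}=(\eta_{k_0}-\tilde\eta)^\circ$ and $g_k=(\eta_k-\eta_{k-1})^\circ$ for $k>k_0$. Then $g_k\in\mathcal D_k$ and
$$
\Delta^\circ=\sum_{k=k_0}^Kg_k+(\eta-\eta_K)^\circ .
$$
We have $\|g_k\|_P\le C2^{-k}$, using Lemma A4 when $k=k_0$. Hence (A4) gives $EV(g_k)\le Cn\tau^44^{-k}$. Apply (A6) to each $g_k$ and (A4) to the last term. Since $K\le C\tau$,
$$
E|B(\Delta^\circ)|\le CKn^{1/2}\tau^{-2}+Cn^{1/2}\tau^7\sum_{k\ge k_0}2^{-k(2-\kappa')}+Cn\tau^22^{-K}=o(n^{1/2}).
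$$
This proves (ii).

For (iii), any $h=(\eta'-\eta'')^\circ$ with $\eta',\eta''\in\Theta$ is within $2^{1-k_0}$ of some $h'\in\mathcal D_{k_0}$. By (A4), $B(h-h')=o(n)$. Also $V(h')\le C\tau^2Q\le C\tau^2n$ and $\tau^{-4}\le\lambda_{k_0}\le4\tau^{-4}$. Thus (A6) gives $B(h')=o(n)$.

The point $(0,0,0,1)$ plus a small positive multiple of any element of $\mathcal C$ lies in $\Theta$. The span of these $h$ therefore contains the nuisance directions in the span of $\mathcal C$, which are dense. □

*Proof of Theorem* 1. Order the visits first by subject and then by visit number. The weights are predictable in this order. Decompose
$$
e_{ij}(\tilde\eta)=e_{ij}(\eta)+F_{ij}(\tilde\eta,\Delta)+\{e_{ij}(\tilde\eta)-e_{ij}(\eta)-E_{ij}e_{ij}(\tilde\eta)\}+\{E_{ij}e_{ij}(\tilde\eta)-F_{ij}(\tilde\eta,\Delta)\},
$$
multiply by $w_{ij}^{\rm T}$ and sum.

The second term gives $(\beta_1-\tilde\beta_1)G+B(\Delta^\circ)$. By Lemma A1, the third gives a martingale with variance at most $Cn\tau^2\|\Delta\|_P^2=o(n)$. The fourth has expected absolute value at most $Cn\tau\|\Delta\|_P^2=o(n^{1/2})$. Therefore Lemma A6(ii) yields
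$$
G(\hat\beta_1-\beta_1)=\sum_{i,j}w_{ij}^{\rm T}e_{ij}(\eta)+o_p(n^{1/2}). \tag{A7}
$$

The blocks are independent, so (A5) gives ${\rm var}(Q)\le Cn^2\tau^{-1/2}=o(n^2)$. The direction $h_i$ is independent of subject $i$, so Lemma A5 gives $EQ\ge n\mathcal I_*-o(n)$. Hence
$$
Q/EQ\to1\ \text{in probability},\qquad G\ge Q-o(n)\ge n\mathcal I_*-o_p(n). \tag{A8}
$$
In particular, $G>0$ with probability tending to one, and $nQ/G^2\le1/\mathcal I_*+o_p(1)$.

The sum in (A7) is a martingale whose conditional variances add to $Q$. The fourth moments of its increments add to at most $Cn\tau^4$. After division by $(EQ)^{1/2}$, the conditional variances add to $1+o_p(1)$ and the fourth moments to $o(1)$. These conditions imply convergence to $N(0,1)$ (Hall & Heyde, 1980, Corollary 3.1). This proves (a).

For (b), fix the law. Give predictable arrays $(u_j)$ the squared norm $E\sum_j|u_j|^2$. Let $(u_j^*)$ be the element of least norm in the closure of the arrays $\{F_j(\eta,\iota-h)\}$, where $h$ ranges over nuisance directions. Its squared norm is $\mathcal I_*$. By (2), $\mathcal I_*^{-1}\sum_ju_j^{*\rm T}e_j(\eta)$ is the first coordinate of $\mathcal I^{-1}S_{\rm eff}$.

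Given $\varepsilon>0$, choose $h$ as in Lemma A6(iii) so that $\{F_j(\eta,\iota-h)\}$ is within $\varepsilon$ of $u^*$. By Lemma A1, $\{F_j(\tilde\eta,\iota-h)\}$ is within $\varepsilon+o(1)$ of $u^*$. Since $G=B(\iota-h)+o(n)$ and $Q\le Cn$, the Cauchy–Schwarz inequality gives
$$
E\Big|G-\sum_{i,j} w_{ij}^{\rm T}u_{ij}^*\Big|\le C\varepsilon n+o(n).
$$
As $\varepsilon$ is arbitrary, the left side is $o(n)$. By (A8) and the law of large numbers,
$$
\sum_{i,j}|w_{ij}-u_{ij}^*|^2=Q-2G+n\mathcal I_*+o_p(n)\le n\mathcal I_*-G+o_p(n)\le o_p(n).
$$

It follows that $G/n\to\mathcal I_*$ in probability. A martingale whose conditional variances add to $o_p(n)$ is $o_p(n^{1/2})$, so $w_{ij}$ may be replaced by $u_{ij}^*$ in (A7). Including the first $n_0$ subjects changes the sum by $O_p(n_0^{1/2})=o_p(n^{1/2})$. The same argument applies to every coordinate. Regularity follows from Le Cam's third lemma. □

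### Proof of Theorem 2

The classes increase as $\alpha$ decreases, so we may assume that $1/2\le\alpha<1/\sqrt2$. Then $2<\kappa\le8/3$. For a small constant $c_0$, put
$$
J_2=\lceil n^{2/\{\alpha(2+\kappa)\}}\rceil,\qquad J_1=\lceil J_2^{\alpha/(1+\alpha)}\rceil,\qquad
\delta=c_0J_2^{-\alpha},\qquad \beta_n=c_0n^{-2/5}\delta^{1/5}.
$$
Since $J_1J_2\ge J_2^{\alpha\kappa}$ and $\delta\asymp n^{-2/(2+\kappa)}$,
$$
n^2\delta^2/(J_1J_2)\le c_0^2,\qquad n\delta^4\to0,\qquad \beta_n=o(\delta). \tag{A9}
$$

*The covariances.* Divide $[0,1/2]$ into $J_1$ equal intervals and $[1/2,1]$ into $J_2$ equal intervals. Let $\chi_j$ and $\chi_k'$ be the tent functions of height one on these intervals. For $\omega\in\{-1,1\}^{J_1\times J_2}$, define
$$
R_\omega(t,t')=c_0\sum_{j=1}^{J_1}f_j(t)f_j(t'),\qquad
f_j=J_1^{-\alpha/2}\chi_j+J_1^{\alpha/2}J_2^{-\alpha}\sum_{k=1}^{J_2}\omega_{jk}\chi_k' .
$$
This kernel is positive semidefinite.

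Its part on $[0,1/2]^2$ is bounded by $c_0J_1^{-\alpha}$ and has Lipschitz constant $Cc_0J_1^{1-\alpha}$. On the off-diagonal cell $(j,k)$, it equals $\omega_{jk}\delta\chi_j(t)\chi_k'(t')$. On $[1/2,1]^2$, it is bounded by $c_0J_1^{1+\alpha}J_2^{-2\alpha}\le4\delta$. These last two parts have Lipschitz constant $C\delta J_2$. Each part is therefore $\alpha$-Hölder with constant $Cc_0$. For small $c_0$, both
$$
\eta_0=(0,0,0,1),\qquad \eta_\omega=(\beta_n,0,R_\omega,1)
$$
lie in $\Theta$.

*The rules.* Draw the scheduled times as in the theorem, and an independent random sign $Z$ for the treatment arm. Set $X_1=0$ and $X_2=Z$. If $(T_1,T_2)$ lies in cell $(j,k)$, put
$$
\chi=\chi_j(T_1)\chi_k'(T_2),\qquad \zeta=\delta\chi Y_1,\qquad f=-(\beta_nZ/\zeta)\,1(|\zeta|\ge2\beta_n).
$$
Under rule $\omega$, the second visit takes place with probability $(1+\omega_{jk}f)/2\in[1/4,3/4]$.

The density of $Y$ given $D$ is then at most three times a normal density with bounded mean and with covariance eigenvalues in $[1/2,2]$. Also $E\sum_j\{X_jb+\varphi(T_j)\}^2\ge b^2/4$. Thus the assumptions hold once $L_1$ exceeds an absolute constant.

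*The mixtures.* Let $\omega$ have independent uniform signs, and use rule $\omega$ for all $n$ subjects. Let $\bar P_0$ and $\bar P_1$ be the resulting mixtures with parameters $\eta_0$ and $\eta_\omega$, respectively. We reveal $T_2$ and $Z$ even after dropout, which can only help the estimator.

Under both mixtures $Y_1$ is standard normal. Given the past, an observed $Y_2$ is $N(0,1)$ under $\eta_0$. Under $\eta_\omega$ it is $N(\mu,1-d)$, with $\mu=\beta_nZ+\omega_{jk}\zeta$ and $d=\delta^2\chi^2$.

Write the ratio of these two normal densities as $1+\mu y+\varrho(y)$. The three terms are orthogonal under $N(0,1)$. The squared norm of $\varrho$ is therefore
$$
(1-d^2)^{-1/2}e^{\mu^2/(1+d)}-1-\mu^2\le C(d^2+\mu^4)e^{\mu^2}.
$$
Since $|\mu|\le\delta(1+|Y_1|)$, its expectation over $Y_1$ is at most $C\delta^4$.

Condition on the cell of every subject; these labels have the same law under both mixtures. Different cells are then independent. Write $\mathsf H^2=\int(\surd p_0-\surd p_1)^2$ for the squared Hellinger distance. It is subadditive over products, jointly convex, and bounded by the chi-squared divergence.

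In a cell with one subject, the two mixtures agree on the event of dropout. Otherwise their density ratio is the average over $\omega_{jk}$ of $(1+\omega_{jk}f)\{1+\mu y+\varrho(y)\}$. Apart from the terms involving $\varrho$, this average is
$$
1+(\beta_nZ+f\zeta)y=1+\beta_nZy\,1(|\zeta|<2\beta_n).
$$
Within a cell, $\chi$ is a product of two independent uniform variables. Hence $E|\chi Y_1|^{-1/2}<\infty$ and $P(|\zeta|<2\beta_n)\le C(\beta_n/\delta)^{1/2}$. Such a cell contributes at most $C(\beta_n^{5/2}\delta^{-1/2}+\delta^4)$ to $\mathsf H^2$.

In a cell with $l\ge2$ subjects, compare the two laws at the same value of $\omega_{j k}$. Convexity and subadditivity bound the contribution by $Cl\delta^2$. The expected number of subjects who share a cell is at most $n^2/(J_1J_2)$. Therefore (A9) gives
$$
\mathsf H^2(\bar P_0,\bar P_1)\le Cn(\beta_n^{5/2}\delta^{-1/2}+\delta^4)+\frac{Cn^2\delta^2}{J_1J_2}\le Cc_0^2+o(1).
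$$

For small $c_0$ this is at most $1/4$, so the total variation distance is at most $1/2$. Every estimator thus has error at least $\beta_n/2$ with probability at least $1/4$ under some component of one of the mixtures. Finally, $\beta_n\asymp n^{-1/2+\nu_0}$ with $\nu_0=(\kappa-2)/\{10(\kappa+2)\}>0$. Any $\nu\in(0,\nu_0)$ will do. □

### Proof of Proposition 2

Lemmas A3 and A4 hold for any subset of $\Theta$. The proof of Theorem 1 uses only three facts about Stage 2: the form (3), the dependence of $h_i$ only on $\tilde\eta$ and on earlier subjects in its block, and Lemma A6. It remains to prove that lemma for (4). Inequalities (A3) and (A4) are unchanged.

Let $\Psi=\mathbf B^{\rm T}H^{-1}\mathbf B$, and let $s_i=\mathbf b_i^{\rm T}H^{-1}\mathbf b_i$ be computed before update $i$. Since $H$ increases, that update raises $\Psi$ by at most $2b_i(h_i)/\gamma+s_i$. By (A4), $s_i\le C\tau^4n^{-1/2}\le1$. The determinant lemma and Hadamard's inequality give, over one block,
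$$
\sum_is_i\le2\sum_i\log(1+s_i)=2\log\det(n^{-1/2}H)\le2\sum_l\log(1+Cn^{1/2}\tau^4l^{-r})\le Cd_n .
$$
At the end of the block, (A3) therefore yields
$$
0\le\Psi\le2(G'-Q')/\gamma+Cd_n\le C\tau d_n .
$$
This proves (i).

For $h=\sum_{l\le\ell_n}c_l\psi_l$, apply the Cauchy–Schwarz inequality in the inner product defined by $H$, and sum over blocks:
$$
|B(h)|\le C\tau d_n^{1/2}\Big\{n^{1/2}\sum_lc_l^2+V(h)\Big\}^{1/2}. \tag{A10}
$$
For a fixed finite combination $h$, we have $V(h)=O(n\tau^4)$. Thus (A10) proves (iii).

Finally, $\Delta^\circ$ is uniformly within $C\ell_n^{(1-r)/2}\le C/n$ of its truncated series $h$. By (A4) and Lemma A4, $B(\Delta^\circ-h)=O(\tau^2)$ and $V(h)=O_p(n^{1/2}\tau^2)$. Since $r>1$, (A10) gives $B(h)=O_p(\tau^2d_n^{1/2}n^{1/4})=o_p(n^{1/2})$. This proves (ii). □
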